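# The Lipschitz Cost of Generating Gaussian Mixtures: A Chernoff Information Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many generative models produce samples by applying a deterministic map to Gaussian noise. Isoperimetry forces this map to have a large Lipschitz constant when the target is multimodal. However, matching upper bounds are missing even for Gaussian mixtures: the known bounds require a common covariance and are exponential in the squared diameter of the means. We determine the optimal Lipschitz constant for mixtures with arbitrary nonsingular covariances, up to polynomial factors that do not depend on the dimension $d$. Let $\Delta$ be the largest Chernoff information on a minimum spanning tree of the components. Then the optimal constant for total variation error $\epsilon$ is $1/(e^{-\Delta}+\epsilon)$ up to these factors, and $d+2$ latent coordinates suffice. This includes exact generation, $\epsilon=0$. We also prove that the standard generators do not achieve this bound. For a mixture of two centered Gaussians in the plane, the diffusion, flow matching and optimal transport maps are not Lipschitz at all.

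## 1 Introduction

Generative adversarial networks [GPM+14], the probability flow ODE of diffusion models [SSK+21] and flow matching [LCB+23] all represent a distribution as the image of a standard Gaussian under a map $G$. The Lipschitz constant of $G$ measures how sensitive a sample is to its noise. It also lower bounds the product of the layer norms of any feedforward ReLU network that computes $G$.

Salmona, De Bortoli, Delon and Desolneux [SDDD22] asked whether such models can fit multimodal distributions. They showed by isoperimetry that separated modes force either a large Lipschitz constant or a large error. To our knowledge, the converse has remained open even for Gaussian mixtures:

*What is the smallest Lipschitz constant of a generator for a given Gaussian mixture? Is it independent of the dimension, and is isoperimetry the only obstruction?*

The existing upper bounds do not answer this question. For a common covariance, they depend on the diameter of the set of means, even when the components overlap well along a chain. For unequal covariances, they do not apply in general. The log-density ratio of two components is then quadratic, and the mixture need not be a log-Lipschitz perturbation of a log-concave measure.

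We answer the question in terms of one number, the *bottleneck Chernoff information* $\Delta$ (Definition 3.2). For identity covariances, $\Delta=g^2/8$, where $g$ is the longest edge of a Euclidean minimum spanning tree of the means.

**Our contribution:**

- We construct an exact generator on $\mathbb R^{d+2}$ whose Lipschitz constant is $e^{\Delta}$ times a dimension-free polynomial factor. Allowing error $\epsilon$ replaces $e^\Delta$ by $1/(e^{-\Delta}+\epsilon)$ (Theorem 5.2).
- We prove a lower bound that matches up to polynomial factors, for every latent dimension (Theorem 5.3). Its proof uses only isoperimetry.
- We show that the diffusion, flow matching and optimal transport maps can fail to be Lipschitz when covariances differ (Theorem 5.5). This happens although a bi-Lipschitz generator exists in the same dimension (Proposition 5.6).

**Other studies of Lipschitz maps onto Gaussian mixtures.** Mikulincer and Shenfeld [MS23] bound the heat flow map of Kim and Milman [KM12] for identity-covariance mixtures with bounded means. Gwóźdź [Gwo26] obtains such a bound for the optimal transport map. These results allow arbitrary mixing measures and use no extra latent coordinates, which ours does not. On the other hand, for $k$ equally weighted means joined by a chain of unit steps, their bounds can be $e^{\Omega(k^2)}$, while ours is $O(k^{3.5})$. Table 1 gives a summary.

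| Reference | Covariances | Latent dimension | Lipschitz constant |
|---|---|---|---|
| [SDDD22], two equal weights | identity | any | $\ge e^{D^2/8}$ |
| [MS23], heat flow | identity | $d$ | $\le e^{O(D^2)}$ |
| [Gwo26], optimal transport | identity | $d$ | $\le e^{O(1+D^2)}$ |
| Theorem 5.2 | arbitrary | $d+2$ | $\le \mathrm{poly}\cdot e^{\Delta}$ |
| Theorem 5.3 | arbitrary | any | $\ge e^{\Delta}/\mathrm{poly}$ |

*Table 1: Bounds for exact generation. Here $D$ is the diameter of the means, and poly is a polynomial in $1+\Delta$, the condition number and the inverse minimum weight.*

## 2 Related Work

**Limits of push-forward models.** Gaussian isoperimetry was used to bound the precision of generators in [TIDM20], and their Lipschitz constant and total variation error in [SDDD22]. Our lower bound follows this method. [CCDD20] studies obstructions for invertible models and proposes continuously indexed families of maps. Our generator is also built from a continuously indexed family.

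**Lipschitz transport maps.** Caffarelli [Caf00] proved that strongly log-concave measures are Lipschitz images of the Gaussian. This was extended to log-Lipschitz perturbations in [FMS24, BP24, Gwo26]. For the regularity of diffusion and flow matching maps under related assumptions, see [GHJ24, Ste26]. We apply [Caf00] and [FMS24] to auxiliary measures on the latent space.

**Functional inequalities for mixtures.** Poincaré and log-Sobolev inequalities for mixtures appear in [CM10, CCN21]. Connecting components through their overlaps goes back to Markov chain decomposition [MR02]. These arguments do not produce a transport map. The geometric path between two densities, which our construction modifies, is standard in annealing [GM98].

**Roadmap.** Section 3 gives notation and two key lemmas. Section 4 defines the generators that we study. Section 5 states the main results. Section 6 lists the results that we cite, and Section 7 concludes. All proofs are in the appendix.

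## 3 Overlap and Clipping of Gaussians

**Notations.** We write $\gamma_n$ for the standard Gaussian on $\mathbb R^n$ and $\Phi$ for the distribution function of $\gamma_1$. We identify measures with their densities. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. The push-forward of $\nu$ by $G$ is $G_\#\nu$. We write $\mathrm{Lip}(f)$ for the Lipschitz constant, and
$$\mathrm{lip}\,f(x):=\limsup_{y\to x}\frac{|f(y)-f(x)|}{|y-x|}.$$
Unless stated otherwise, $\lesssim$ and $O(\cdot)$ hide absolute constants.

**Definition 3.1** (Gaussian mixture). For $k\ge2$, let $N_i$ be the density of $\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^d$, and let $P_i:=\Sigma_i^{-1}$. For positive weights with sum one, we define $p:=\sum_{i=1}^k w_iN_i$.

**Definition 3.2** (Bottleneck Chernoff information). The Chernoff information [Che52] of two components and its bottleneck value are
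$$C_{ij}:=-\log\min_{\theta\in[0,1]}\int N_i^{1-\theta}N_j^{\theta},\qquad \Delta:=\max_{\emptyset\ne S\subsetneq[k]}\ \min_{i\in S,\,j\notin S}C_{ij}.$$
Equivalently, $\Delta$ is the least number for which the graph $\{ij:C_{ij}\le\Delta\}$ is connected.

**Main properties.** The first lemma says that overlapping Gaussians have close scores, in every dimension.

**Lemma 3.3** (Overlap, informal version of Lemma D.1). *Suppose $\kappa^{-1}I\preceq\Sigma_i,\Sigma_j\preceq I$. Then $\mathbb E|\nabla\log N_i-\nabla\log N_j|^2\le16\kappa^2C_{ij}$ under every normalized geometric mean of $N_i$ and $N_j$.*

Our generator has the form $m(s)+S(s)z$. Here $z$ is Gaussian, and a uniform variable $s$ selects a point on a path of Gaussians that visits every component. As a function of $(s,z)$ this is not Lipschitz, because $S'(s)z$ is unbounded. The second lemma produces $s$ and $z$ in such a way that $s$ varies slowly whenever $z$ is atypical.

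**Lemma 3.4** (Slow selector, informal version of Lemma C.3). *Let $K=\{z:z^\top Mz\le1\}$, where $M\succ0$ and $\operatorname{tr}M\le1/4$. There is an $O(1)$-Lipschitz map that turns $\gamma_{d+2}$ into an independent pair $s\sim\mathrm{Unif}[0,1]$ and $z\sim\gamma_d$, with $\mathrm{lip}\,s\lesssim1/(1+\mathrm{dist}(z,K))$ everywhere.*

The proof writes a standard Gaussian exactly as a heavier-tailed vector clipped at a random distance $r$ from $K$. The selector $s$ is then the slope of a planar vector of length about $1+r$.

The path also places unwanted mass between the components. We design this mass so that a mild reweighting of the latent space subtracts it exactly. We treat one Gaussian in Appendix C, two in Appendix D and $k$ in Appendix E, and combine them in Appendix F.

## 4 Push-Forward Generative Models

### 4.1 Background on Lipschitz generators

**Definition 4.1** (Lipschitz cost). For $\epsilon\ge0$, we define
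$$L_\epsilon(p):=\inf\{\mathrm{Lip}(G)\ :\ n\ge1,\ G:\mathbb R^n\to\mathbb R^d,\ \mathrm{TV}(G_\#\gamma_n,p)\le\epsilon\}.$$

### 4.2 Definitions of different generators

**Definition 4.2** (Flow map). Let $(\alpha_t,\sigma_t)_{t\in[0,1]}$ be a $C^1$ curve from $(0,1)$ to $(1,0)$ that avoids the origin. Let $X_t=\alpha_tX+\sigma_tZ$, where $X\sim p$ and $Z\sim\gamma_d$ are independent. The flow map is the time-one map of the ODE $\dot x=\mathbb E[\dot X_t\mid X_t=x]$.

The schedule $(t,1-t)$ gives flow matching. After a time change, the schedule $(\sin\frac{\pi t}2,\cos\frac{\pi t}2)$ gives the probability flow ODE of the Ornstein–Uhlenbeck process, which is the heat flow map.

**Definition 4.3** (Optimal transport map [Bre91]). The optimal transport map is the almost everywhere unique gradient of a convex function that pushes $\gamma_d$ to $p$.

## 5 Main Results

Section 5.1 states our normalization. Sections 5.2 and 5.3 give the upper and lower bounds. Section 5.4 treats the standard generators.

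### 5.1 Key definitions and assumptions

**Condition 5.1.** Let $p$ and $\Delta$ be as in Definitions 3.1 and 3.2.

- Let $w_i\ge w>0$ and $\kappa^{-1}I\preceq\Sigma_i\preceq I$ for every $i\in[k]$.
- Let $R:=4\kappa\sqrt{1+\Delta}$.

After rescaling, every mixture with nonsingular covariances satisfies this condition. The means are unrestricted.

### 5.2 Upper bound

**Theorem 5.2** (Upper bound, proved in Appendix F.1). *Assume Condition 5.1, and let $\epsilon\in[0,1]$. There is a map $G:\mathbb R^{d+2}\to\mathbb R^d$ with $\mathrm{TV}(G_\#\gamma_{d+2},p)\le\epsilon$ and*
$$\mathrm{Lip}(G)\lesssim\frac{\kappa^3k^{3/2}(1+\Delta)}{w^2}\cdot\frac1{e^{-\Delta}+\epsilon}.$$

Some polynomial factor is necessary. For $k$ equally weighted unit Gaussians at unit spacing on a line, we have $\Delta=1/8$. The variance is of order $k^2$, so the Gaussian Poincaré inequality gives $L_0(p)\gtrsim k$.

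### 5.3 Lower bound

**Theorem 5.3** (Lower bound, proved in Appendix F.2). *Assume Condition 5.1, and let $\epsilon\in[0,w/4]$. Then*
$$L_\epsilon(p)\ge\frac{w}{48k\kappa\sqrt{1+\Delta}}\cdot\frac1{e^{-\Delta}+\epsilon}.$$

Since $k\le1/w$, the two theorems give the following characterization.

**Corollary 5.4.** *Assume Condition 5.1, and let $\epsilon\in[0,w/4]$. Then*
$$\Big|\log L_\epsilon(p)-\min\{\Delta,\log(1/\epsilon)\}\Big|\lesssim\log\frac{\kappa(1+\Delta)}{w}.$$

The proof of Theorem 5.3 uses the generator only through the isoperimetric inequality that its output inherits. Hence, up to the stated factors, isoperimetry is the only obstruction for Gaussian mixtures.

### 5.4 Probability flow ODE and optimal transport

**Theorem 5.5** (Standard generators, proved in Appendices G.1 and G.2). *For any $a>1$, let*
$$p=\tfrac12\mathcal N(0,\mathrm{diag}(a,1))+\tfrac12\mathcal N(0,\mathrm{diag}(1,a)).$$

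- *Part 1. For every schedule, the flow map $T$ satisfies $\det\nabla T(s,s)=\sqrt a\,e^{c_as^2}$, where $c_a=\frac12(a^{1/2}+a^{-1/2})-1>0$. In particular, $T$ is not Lipschitz.*
- *Part 2. The optimal transport map is not Lipschitz.*

Thus the results of [MS23, Gwo26] do not extend to unequal covariances, even when $a$ is arbitrarily close to one. The next result shows that neither invertibility nor the latent dimension causes this failure.

**Proposition 5.6** (Proved in Appendix G.3). *For $d\ge2$, every mixture in Definition 3.1 is the image of $\gamma_d$ under a bi-Lipschitz bijection of $\mathbb R^d$. The constants may depend on $d$ and $p$.*

## 6 Tools From Previous Work

**Theorem 6.1** ([Caf00]). *Let $e^{-U}$ and $e^{-V}$ be probability densities on $\mathbb R^n$. Suppose $U$ is smooth with $\nabla^2U\preceq I$, and $V:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is $\alpha$-strongly convex. Then the optimal transport map from $e^{-U}$ to $e^{-V}$ is $\alpha^{-1/2}$-Lipschitz.*

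**Theorem 6.2** ([FMS24], see also [BP24]). *For every $b\ge0$ there is a constant $C(b)$, independent of $n$, with the following property. Every probability measure proportional to $e^{W}\gamma_n$ with $\mathrm{Lip}(W)\le b$ is a $C(b)$-Lipschitz image of $\gamma_n$.*

**Theorem 6.3** (Gaussian isoperimetry [Bor75]). *Let $q$ be an $L$-Lipschitz image of some $\gamma_n$. Let $A^t$ be the open $t$-neighborhood of a Borel set $A$. Then $\Phi^{-1}(q(A^t))\ge\Phi^{-1}(q(A))+t/L$.*

**Theorem 6.4** ([Mos65]). *On a closed connected oriented manifold, any smooth positive probability density can be pushed to any other by a smooth diffeomorphism.*

## 7 Conclusion

The Lipschitz cost of generating a Gaussian mixture is governed by its bottleneck Chernoff information and does not depend on the dimension. Two extra latent coordinates suffice to attain this cost up to polynomial factors. The maps targeted by diffusion, flow matching and optimal transport can have infinite Lipschitz constant on mixtures whose cost is bounded.

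# Appendix

**Roadmap.**

- Section A discusses limitations.
- Section B collects basic facts.
- Section C constructs the slow selector for a single Gaussian.
- Section D builds a bridge between two Gaussians.
- Section E joins the bridges into a path through $k$ Gaussians.
- Section F proves the upper and lower bounds.
- Section G proves the results on generators in the same dimension.

## A Limitations

Our bounds match only up to a polynomial in $\kappa$, $1/w$ and $1+\Delta$. This factor can exceed $1/\epsilon$ when $\epsilon$ is much larger than $e^{-\Delta}$. We do not know whether the dimension-free bound holds with latent dimension $d$. Our results concern the existence of generators, and we give no algorithm for learning them.

## B Preliminary

**Fact B.1.** The following statements are standard.

- Part 1. If $\mathrm{lip}\,f\le L$ everywhere on a convex set, then $f$ is $L$-Lipschitz there.
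- Part 2. Let $\Pi$ be the projection onto a closed convex set, and let $h$ be the distance to that set. Then $\Pi$ and $\mathrm{id}-\Pi=\nabla(h^2/2)$ are $1$-Lipschitz.
- Part 3. If $f$ is $L$-Lipschitz, then $\mathbb E_{\gamma_n}e^{tf}\le\exp(t\,\mathbb E_{\gamma_n}f+t^2L^2/2)$.
- Part 4. With $\delta=\mu_i-\mu_j$, we have
$$-\log\int\sqrt{N_iN_j}=\frac18\delta^\top\Big(\frac{\Sigma_i+\Sigma_j}2\Big)^{-1}\delta+\frac12\log\frac{\det\frac{P_i+P_j}2}{\sqrt{\det P_i\det P_j}}.$$

**Lemma B.2.** *Let $\nu\propto e^W\nu_0$ be a probability measure on $\mathbb R^n$. Suppose $\nu_0$ is $\frac14$-strongly log-concave and $W$ is $O(1)$-Lipschitz on its support. Then $\nu$ is the image of $\gamma_n$ under an $O(1)$-Lipschitz map with values in that support.*

*Proof.* Theorem 6.1 gives a $2$-Lipschitz map $T$ with $T_\#\gamma_n=\nu_0$. By continuity, its values lie in the support of $\nu_0$. It pushes the normalization of $e^{W\circ T}\gamma_n$ to $\nu$. By Theorem 6.2, this normalization is an $O(1)$-Lipschitz image of $\gamma_n$. ∎

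## C Single Gaussian Case

Throughout this section, let $M\succ0$ with $\operatorname{tr}M\le1/4$. Let $K=\{z\in\mathbb R^d:z^\top Mz\le1\}$ and $h=\mathrm{dist}(\cdot,K)$.

Each $z\notin K$ is uniquely $z=b+tv$, where $b\in\partial K$, $v=Mb/|Mb|$ and $t=h(z)$. Let $f_b(t)$ be the density of $\gamma_d$ in these coordinates, with respect to surface measure times $\mathrm dt$. We define
$$\bar F_b(t):=\int_t^\infty f_b,\qquad g(z):=\frac{t\,\bar F_b(t)}{f_b(t)},$$
and we set $g=0$ on $K$.

### C.1 Gaussian tails outside an ellipsoid

**Lemma C.1.** *We have $0\le g\le1$ and $\mathrm{Lip}(g)\lesssim1$.*

*Proof.* **A formula for $g$.** Let $\lambda=t/|Mb|$ and $Q_\lambda=(I+\lambda M)^{-1}$. Then $z=(I+\lambda M)b$ and $|z|^2=|b|^2+2\lambda+t^2$. Since $|Mb|^2\le\|M\|\le1$, we also have $t\le\lambda$.

The differential of $(b,\lambda)\mapsto z$ sends a tangent vector $y$ to $(I+\lambda M)y$, and it sends $\partial_\lambda$ to $(I+\lambda M)Q_\lambda Mb$. Its Jacobian is therefore $\det(I+\lambda M)\,|Mb|\,\langle v,Q_\lambda v\rangle>0$. So the coordinates are smooth, and for fixed $b$,
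$$f_b(t)\propto e^{-\lambda-t^2/2}\det(I+\lambda M)\,\langle v,Q_\lambda v\rangle.$$
Writing the integration variable in $\bar F_b(t)$ as $(1+u)t$, we get $g=t^2\int_0^\infty e^{E}\,\mathrm du$, where
$$E=-u\lambda-\Big(u+\frac{u^2}2\Big)t^2+\sum_{l=1}^d\log\Big(1+\frac{u\lambda m_l}{1+\lambda m_l}\Big)+\log\frac{\langle v,Q_{(1+u)\lambda}v\rangle}{\langle v,Q_\lambda v\rangle}$$
and the $m_l$ are the eigenvalues of $M$.

**Size of $g$.** The third term of $E$ is at most $u\lambda\operatorname{tr}M\le u\lambda/4$, and the fourth term is nonpositive. Hence
$$E\le-X,\qquad X:=\tfrac34u\lambda+(u+u^2/2)t^2.$$
This gives $g\le t^2/(\frac34\lambda+t^2)\le\min\{1,\frac43t\}$. In particular, $g$ is continuous across $\partial K$.

**Gradients of the coordinates.** We have $|\nabla t|=1$. By Part 2 of Fact B.1, $v$ is the normalization of a $1$-Lipschitz field of length $t$, so $\|\nabla v\|\le1/t$. For every $\lambda'\ge0$, we have $(1+\lambda')^{-1}I\preceq Q_{\lambda'}\preceq I$, and so
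$$\frac{|Q_{\lambda'}v|}{\langle v,Q_{\lambda'}v\rangle}\le\langle v,Q_{\lambda'}v\rangle^{-1/2}\le\sqrt{1+\lambda'}.\tag{1}$$
Differentiating $b=Q_\lambda z$ gives $\mathrm db=Q_\lambda(\mathrm dz-Mb\,\mathrm d\lambda)$. Therefore
$$\frac{|\nabla\lambda|}{\lambda}=\frac{|Q_\lambda v|}{t\,\langle v,Q_\lambda v\rangle}\le\frac{\sqrt{1+\lambda}}t,$$
where the first step follows from $\langle v,\mathrm db\rangle=0$, and the second step follows from Eq. (1).

**Gradient of $g$.** Regard $E$ as a function of $(t,\lambda,v)$. Its partial derivatives satisfy the following bounds.

- We have $|t\,\partial_tE|\le2X$.
- We have $|\lambda\,\partial_\lambda E|\le u\lambda+1$. Indeed, the first term contributes $-u\lambda$. The third contributes a number in $[0,u\lambda/4]$. The fourth contributes a difference of two numbers in $[-1,0]$.
- By Eq. (1), we have $|\nabla_vE|\le4\sqrt{1+(1+u)\lambda}\le4\sqrt{1+\lambda}\,(1+u\lambda)$.

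By the chain rule, $|\nabla_zE|\lesssim(1+X)\sqrt{1+\lambda}/t$. We can now show
$$|\nabla g|\lesssim t\sqrt{1+\lambda}\int_0^\infty(1+X)e^{-X}\,\mathrm du\lesssim\frac{t\sqrt{1+\lambda}}{\lambda+t^2}\le\frac{t+t\sqrt\lambda}{\lambda+t^2}\le\frac32,$$
where the first step follows from differentiating under the integral, the second step follows from $\partial_uX\ge\frac34(\lambda+t^2)$, the third step follows from $\sqrt{1+\lambda}\le1+\sqrt\lambda$, and the last step follows from $t\le\lambda$ and the AM–GM inequality. Since $g$ is continuous and vanishes on $K$, the lemma follows. ∎

### C.2 A radius and a slowly varying slope

**Lemma C.2.** *There are $O(1)$-Lipschitz maps $s:\mathbb R^2\to[0,1]$ and $r:\mathbb R^2\to[0,\infty)$ with the following properties.*

- *Under $\gamma_2$, they are independent, $s$ is uniform, and $\Pr[r>t]=e^{-t^2/8}$.*
- *We have $\mathrm{lip}\,s\lesssim1/(1+r)$ everywhere.*

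*Proof.* On the convex set $Y=\{y\in\mathbb R^2:y_2\ge1,\ 0\le y_1\le y_2\}$, let
$$s=y_1/y_2,\qquad r=|y|(1-1/y_2)=|y|-\sqrt{1+s^2}.$$
This is a bijection onto $[0,1]\times[0,\infty)$, and polar coordinates give $\mathrm ds\,\mathrm dr=(1+s^2)|y|^{-1}\mathrm dy$. We have
$$|\nabla s|=\frac{1+s^2}{|y|}\le\frac2{1+r},\qquad|\nabla r|\le3.$$
The desired law of $(s,r)$ corresponds to the density $\frac14(1-1/y_2)(1+s^2)e^{-r^2/8}$ on $Y$. Moreover,
$$r^2=|y|^2-(2y_2-1)(1+s^2).$$
Since $y_2|\nabla s|\le2$, both $(2y_2-1)(1+s^2)$ and $\log(1+s^2)$ are $O(1)$-Lipschitz on $Y$. The remaining factor $(1-1/y_2)e^{-|y|^2/8}$ is $\frac14$-strongly log-concave on $Y$. Lemma B.2 gives an $O(1)$-Lipschitz map $\mathbb R^2\to Y$ that pushes $\gamma_2$ to this density. We compose it with $(s,r)$. ∎

### C.3 The slow selector

**Lemma C.3** (Formal version of Lemma 3.4). *There are $O(1)$-Lipschitz maps $s:\mathbb R^{d+2}\to[0,1]$ and $z:\mathbb R^{d+2}\to\mathbb R^d$ such that*
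$$(s,z)_\#\gamma_{d+2}=\mathrm{Unif}[0,1]\otimes\gamma_d,\qquad\mathrm{lip}\,s\lesssim\frac1{1+h(z)}\ \text{ everywhere}.$$

*Proof.* We define
$$\nu:=e^{h^2/8}(1-g/4)\,\gamma_d.$$
This measure equals $\gamma_d$ on $K$. On the normal ray from $b$, its density is
$$e^{t^2/8}\big(f_b(t)-\tfrac t4\bar F_b(t)\big)=-\frac{\mathrm d}{\mathrm dt}\big(e^{t^2/8}\bar F_b(t)\big).$$
Since $e^{t^2/8}\bar F_b(t)\to0$ as $t\to\infty$, its tail on that ray is $e^{t^2/8}\bar F_b(t)$. Taking $t=0$ shows that $\nu$ is a probability measure.

By Part 2 of Fact B.1, the function $|z|^2/2-h^2/8$ is $\frac34$-strongly convex. By Lemma C.1, $\log(1-g/4)$ is $O(1)$-Lipschitz. So Lemma B.2 produces $\xi\sim\nu$ as an $O(1)$-Lipschitz function of the first $d$ latent coordinates. We obtain $(s,r)$ from the last two coordinates by Lemma C.2.

Let $z$ be the projection of $\xi$ onto the convex set $\{h\le r\}$. This projection fixes $K$ and sends $b+tv$ to $b+\min\{t,r\}v$. It is $1$-Lipschitz in each of $\xi$ and $r$. By independence, the tail of $z$ on the ray from $b$ is
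$$e^{t^2/8}\bar F_b(t)\cdot\Pr[r>t]=\bar F_b(t).$$
Thus $z\sim\gamma_d$. The variable $s$ is independent of $(\xi,r)$, and hence of $z$. Finally, $h(z)\le r$ gives the bound on $\mathrm{lip}\,s$. ∎

## D Two Gaussians

Fix $i\ne j$ and assume Condition 5.1. Let $\ell:=\log(N_i/N_j)$ and $A:=\nabla^2\ell=P_j-P_i$, so that $\|A\|\le\kappa$. For $\theta\in[0,1]$, let $\pi_\theta$ be the normalization of $N_i^{1-\theta}N_j^\theta=N_ie^{-\theta\ell}$. It is a Gaussian with precision $P_i+\theta A$, and we denote its mean by $m_\theta$.

### D.1 Overlap controls the difference of scores

**Lemma D.1** (Formal version of Lemma 3.3). *For every $\theta\in[0,1]$, we have*
$$\mathbb E_{\pi_\theta}|\nabla\ell|^2\le|\nabla\ell(m_\theta)|^2+\|A\|_F^2\le16\kappa^2C_{ij}.$$

*Proof.* The first inequality holds because $\nabla\ell$ is affine and $\pi_\theta$ has covariance at most $I$.

Since $P_i+\theta A\preceq\kappa I$, the second derivative of $\theta\mapsto\log\det(P_i+\theta A)$ is at most $-\|A\|_F^2/\kappa^2$. Part 4 of Fact B.1 then gives
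$$C_{ij}\ge\frac{|\mu_i-\mu_j|^2}8+\frac{\|A\|_F^2}{16\kappa^2}.\tag{2}$$

Let $y=\nabla\ell(m_\theta)=P_j(m_\theta-\mu_j)-P_i(m_\theta-\mu_i)$. Stationarity of $m_\theta$ gives $P_i(m_\theta-\mu_i)=-\theta y$, and hence $P_j(m_\theta-\mu_j)=(1-\theta)y$. Therefore
$$\mu_i-\mu_j=(\theta\Sigma_i+(1-\theta)\Sigma_j)\,y.$$
It follows that $|y|\le\kappa|\mu_i-\mu_j|$. Combining this with Eq. (2) finishes the proof. ∎

### D.2 A bridge that can be subtracted

**Lemma D.2** (Bridge). *Suppose $C_{ij}\le\Delta$. There is a continuous family $(B_u)_{u\in[0,3]}$ of unnormalized Gaussian densities with $B_0=N_i$ and $B_3=N_j$. Its masses $a(u)$, means $m(u)$ and precisions $P(u)$ satisfy the following.*

- *Part 1. We have $e^{-\Delta}/2\le a(u)\le1$.*
- *Part 2. The mean $m$ is $R$-Lipschitz, and $I\preceq P(u)\preceq2\kappa I$. On each of the three unit segments, $P$ is affine with $\|P'\|_F\le R$.*
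- *Part 3. We have $\int_0^3B_u\,\mathrm du=(N_i+N_j)\,g_{ij}$, where $0\le g_{ij}\le2$ and $\mathrm{Lip}(g_{ij})\le2R$.*

*Proof.* Let $\chi:=\exp(-|\nabla\ell|^2/(2R^2))$. We take $B_u=N_i^{1-\theta}N_j^\theta\chi^\tau$, where $(\theta,\tau)$ moves at unit speed along
$$(0,0)\to(0,1)\to(1,1)\to(1,0).$$
By Lemma D.1, each of $\|A\|_F^2$, $|\nabla\ell(m_\theta)|^2$ and $\mathbb E_{\pi_\theta}|\nabla\ell|^2$ is at most $R^2$.

**Proof of Part 1.** The upper bound follows from Hölder's inequality and $\chi\le1$. Jensen's inequality gives $a(u)\ge e^{-\Delta}\,\mathbb E_{\pi_\theta}\chi\ge e^{-\Delta-1/2}$.

**Proof of Part 2.** The precision is $P=P_i+\theta A+\tau A^2/R^2$. Since $\|A^2\|_F\le R^2$, the claims about $P$ follow.

The mean $m$ minimizes $-\log\pi_\theta+\tau|\nabla\ell|^2/(2R^2)$, while $m_\theta$ minimizes the first summand. Hence $|\nabla\ell(m)|\le|\nabla\ell(m_\theta)|\le R$. Differentiating the stationarity condition gives
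$$\partial_\theta m=-P^{-1}\nabla\ell(m),\qquad\partial_\tau m=-P^{-1}A\nabla\ell(m)/R^2.$$
These vectors have norm at most $R$ and $1$, respectively.

**Proof of Part 3.** Using $N_j=N_ie^{-\ell}$ and adding the three segments, we get
$$g_{ij}=\int_0^1\chi^\tau\,\mathrm d\tau+\chi\,f(\ell),\qquad f(x):=\int_0^1\frac{e^{-\theta x}}{1+e^{-x}}\,\mathrm d\theta.$$
The integrand of $f$ lies in $[0,1]$, and its logarithmic derivative in $x$ lies in $[-1,1]$. So $0\le f\le1$ and $|f'|\le1$.

The function $|\nabla\ell|/R$ is $1$-Lipschitz, and hence so is each $\chi^\tau$. Also, $\chi|\nabla\ell|\le R$. Therefore $\mathrm{Lip}(g_{ij})\le2+R\le2R$. ∎

## E A Path Through $k$ Gaussians

Take a spanning tree of the connected graph $\{ij:C_{ij}\le\Delta\}$. A depth-first walk visits all of its vertices in at most $2k$ steps. We concatenate the bridges of Lemma D.2 along this walk, and call their unit segments *moving*. At the first visit to vertex $i$, we insert a unit *resting* segment $I_i$ on which $B_u=N_i$.

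This gives a path $(B_u)_{u\in[0,J]}$ with at most $6k$ moving segments. By Part 3 of Lemma D.2,
$$\int_{\text{moving}}B_u\,\mathrm du=\sum_{i=1}^kN_ig_i,\qquad0\le g_i\le4k,\qquad\mathrm{Lip}(g_i)\le4kR,\tag{3}$$
where $g_i$ is the sum of the bridge functions over the steps incident to $i$.

**Lemma E.1.** *There are a continuous map $F:[0,J]\times\mathbb R^d\to\mathbb R^d$ and an ellipsoid $K$ as in Section C with the following properties.*

- *Part 1. The map $F(u,\cdot)$ is $1$-Lipschitz and pushes $\gamma_d$ to $B_u/a(u)$. It does not depend on $u$ within a resting segment.*
- *Part 2. For every $z$, we have $\mathrm{Lip}(F(\cdot,z))\lesssim\kappa\sqrt kR\,(1+\mathrm{dist}(z,K))$.*

*Proof.* **Proof of Part 1.** We take $F(u,z)=m(u)+S(u)z$, with $S(0)=P(0)^{-1/2}$ and $S$ constant on resting segments. On a moving segment $[u_0,u_0+1]$, we define
$$H:=S(u_0)^\top P'S(u_0),\qquad S(u_0+\tau):=S(u_0)(I+\tau H)^{-1/2}.$$
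Suppose inductively that $S(u_0)S(u_0)^\top=P(u_0)^{-1}$. Then
$$I+\tau H=S(u_0)^\top P(u_0+\tau)S(u_0)\succeq I/(2\kappa).\tag{4}$$
It follows that $SS^\top=P^{-1}\preceq I$ on the whole segment, which proves Part 1.

**Proof of Part 2.** We have $\|H\|_F\le R$ and $S'=-\frac12S(I+\tau H)^{-1}H$. By Eq. (4), $|S'z|\le\kappa|Hz|$. We set
$$M:=\frac I{8d}+\frac1{48kR^2}\sum_{\text{moving segments}}H^2.$$
Then $M\succ0$ and $\operatorname{tr}M\le1/4$. For $b\in K$, every $H$ satisfies $|Hb|\le7\sqrt kR$. Hence
$$|\partial_uF(u,z)|\le R+\kappa\big(7\sqrt kR+R\,\mathrm{dist}(z,K)\big).\qquad∎$$

## F Putting It All Together

### F.1 Proof of the upper bound

*Proof of Theorem 5.2.* **Choosing the speed along the path.** Let $\eta:=w^2/(16kR)$. We define
$$\rho(u):=\begin{cases}w_i,&u\in I_i,\\ \eta\,a(u)+\epsilon/(6k),&u\text{ in a moving segment}.\end{cases}$$
Then $\int\rho\le1+6k\eta+\epsilon\le3$. By Part 1 of Lemma D.2, we have $\rho\ge\frac\eta2(e^{-\Delta}+\epsilon)$ everywhere.

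Let $Q:[0,1]\to[0,J]$ be the quantile function of the normalization of $\rho$. Then
$$\mathrm{Lip}(Q)\le\frac6{\eta(e^{-\Delta}+\epsilon)},$$
and $Q'\le3/w$ on the preimage of each resting segment.

**A Lipschitz map.** Let $(s,z)$ be the maps of Lemma C.3 for the ellipsoid of Lemma E.1. We define $G_0:=F(Q(s),z)$ on $\mathbb R^{d+2}$. At every point, we have
$$\begin{aligned}\mathrm{lip}\,G_0&\lesssim\mathrm{lip}\,z+\kappa\sqrt kR\,(1+\mathrm{dist}(z,K))\cdot\mathrm{Lip}(Q)\cdot\mathrm{lip}\,s\\&\lesssim\frac{\kappa\sqrt kR}{\eta(e^{-\Delta}+\epsilon)}\\&\lesssim\frac{\kappa^3k^{3/2}(1+\Delta)}{w^2(e^{-\Delta}+\epsilon)},\end{aligned}$$
where the first step follows from Lemma E.1, the second step follows from Lemma C.3, and the last step follows from the definitions of $\eta$ and $R$. By Part 1 of Fact B.1, the same bound holds for $\mathrm{Lip}(G_0)$.

**Subtracting the bridges.** Let $\beta_i$ be the symmetric tent function of height $2$ on $I_i$. It has integral $1$ and slopes $\pm4$, and it vanishes at the endpoints. We define
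$$W(u,z):=\begin{cases}1-\dfrac\eta{w_i}\beta_i(u)\,g_i(F(u,z)),&u\in I_i,\\1,&\text{otherwise}.\end{cases}$$
By Eq. (3), the function $(s,z)\mapsto W(Q(s),z)$ has the following properties.

- It is continuous with values in $[1/2,1]$, because $8k\eta/w\le1/2$.
- Its Lipschitz constant in $z$ is at most $8kR\eta/w\le1$.
- Its Lipschitz constant in $s$ is at most $48k\eta/w^2\le1$. Here we use that $F$ does not depend on $u$ within $I_i$.

So $\log W(Q(s),z)$ is an $O(1)$-Lipschitz function on $\mathbb R^{d+2}$. Theorem 6.2 gives an $O(1)$-Lipschitz map $T$ that pushes $\gamma_{d+2}$ to the normalization of $W(Q(s),z)\gamma_{d+2}$. We set $G:=G_0\circ T$, so that $\mathrm{Lip}(G)\lesssim\mathrm{Lip}(G_0)$.

**The generated law.** The measure $G_\#\gamma_{d+2}$ is proportional to
$$F_\#\big(W\cdot(\rho\otimes\gamma_d)\big)=\sum_{i=1}^k(w_i-\eta g_i)N_i+\eta\int_{\text{moving}}B_u\,\mathrm du+\zeta=p+\zeta,$$
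where $\zeta:=\frac\epsilon{6k}\int_{\text{moving}}B_u/a(u)\,\mathrm du$. The first step follows from Part 1 of Lemma E.1, and the second step follows from Eq. (3).

The measure $\zeta$ is nonnegative and has mass at most $\epsilon$. Therefore $\mathrm{TV}(G_\#\gamma_{d+2},p)\le\epsilon$. ∎

### F.2 Proof of the lower bound

We first show that a component puts little mass near the region where a distant component dominates it.

**Lemma F.1.** *If the following conditions hold*

- *We have $C_{ij}\ge\Delta$ and $t=1/R$.*
- *The set $U_{ij}$ is the open $t$-neighborhood of $\{N_j\ge N_i\}$.*

*Then $N_i(U_{ij})\le3e^{-\Delta}$.*

*Proof.* We use the notation of Section D, and let $\theta$ attain the minimum in the definition of $C_{ij}$. On $U_{ij}$, Taylor's formula gives $\ell\le t|\nabla\ell|+\kappa t^2/2$. We can show
$$\begin{aligned}N_i(U_{ij})&\le\int N_i\,e^{\theta(-\ell+t|\nabla\ell|+\kappa t^2/2)}\\&\le e^{-C_{ij}+\kappa t^2/2}\,\mathbb E_{\pi_\theta}e^{t|\nabla\ell|}\\&\le\exp\big(-C_{ij}+4\kappa t\sqrt{C_{ij}}+\kappa^2t^2\big)\\&\le\exp\Big(-C_{ij}+\frac{C_{ij}}{2(1+\Delta)}+\frac9{16}\Big)\\&\le e^{-\Delta+17/16}\le3e^{-\Delta},\end{aligned}$$
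where the first step follows from the Taylor bound, the second step follows from the choice of $\theta$, the third step follows from Part 3 of Fact B.1, Lemma D.1 and $\|A\|\le\kappa$, the fourth step follows from $\sqrt x\le(1+x)/2$, and the fifth step follows from $C_{ij}\ge\Delta$. ∎

*Proof of Theorem 5.3.* Let $q$ be an $L$-Lipschitz image of some $\gamma_n$ with $\mathrm{TV}(q,p)\le\epsilon$. Let $t=1/R$ and $\delta=3ke^{-\Delta}$. We must show that
$$L\ge\frac{w}{12kR(e^{-\Delta}+\epsilon)}.\tag{5}$$

**Case 1: $\delta\le1/4$.** Let $S$ attain the maximum in Definition 3.2. We define
$$\mathcal A:=\bigcup_{i\in S}\bigcap_{j\notin S}U_{ij}^c,\qquad\mathcal A':=\bigcup_{j\notin S}\bigcap_{i\in S}U_{ji}^c.$$
Suppose $x\in\mathcal A$ is witnessed by $i$, and $x'\in\mathcal A'$ is witnessed by $j$. Then $N_j(x')>N_i(x')$ and $x\notin U_{ij}$, so $|x-x'|\ge t$.

By Lemma F.1 and a union bound, $N_i(\mathcal A)\ge1-\delta$ for $i\in S$, and $N_j(\mathcal A')\ge1-\delta$ for $j\notin S$. Hence
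$$q(\mathcal A),\,q(\mathcal A')\ge w/2,\qquad1-q(\mathcal A)-q(\mathcal A')\le\delta+\epsilon.$$
We can show
$$\frac tL\le\Phi^{-1}(1-q(\mathcal A'))-\Phi^{-1}(q(\mathcal A))\le\frac{3(\delta+\epsilon)}w,$$
where the first step follows from Theorem 6.3, and the second step follows from $(\Phi^{-1})'\le\sqrt{2\pi}/w$ on $[w/2,1-w/2]$. This implies Eq. (5).

**Case 2: $\delta>1/4$.** By Theorem 6.3, the first coordinate under $q$ lies within $2L$ of its median with probability at least $2\Phi(2)-1>0.95$. Under $p$, this event has probability at least $1/2$, and the first coordinate has density at most $\sqrt{\kappa/(2\pi)}$. Hence $L\ge1/(4\sqrt\kappa)\ge1/R$. Since $12ke^{-\Delta}>1$, this implies Eq. (5). ∎

## G More Calculation for Generators in the Same Dimension

### G.1 The flow map

*Proof of Part 1 of Theorem 5.5.* Let $b_t=a\alpha_t^2+\sigma_t^2$ and $c_t=\alpha_t^2+\sigma_t^2$. The law of $X_t$ is the equal mixture of centered Gaussians with covariances $\Gamma_1=\mathrm{diag}(b_t,c_t)$ and $\Gamma_2=\mathrm{diag}(c_t,b_t)$; see, for example, [LSSZ24, Lemma 3.2]. Conditioning on the component, the velocity at $x$ is
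$$\frac12\sum_{i=1}^2\Pr[i\mid X_t=x]\,\dot\Gamma_i\Gamma_i^{-1}x.$$
This field is smooth in $x$ and grows at most linearly. So $T$ is a diffeomorphism, and the continuity equation gives $T_\#\gamma_2=p$.

On the diagonal, both posterior probabilities equal $1/2$, and the velocity is $\frac14(\dot b_t/b_t+\dot c_t/c_t)x$. Since $b_0=c_0=c_1=1$ and $b_1=a$, we get $T(s,s)=a^{1/4}(s,s)$. The change of variables formula then gives
$$\det\nabla T(s,s)=\frac{\gamma_2(s,s)}{p(T(s,s))}=\sqrt a\,\exp\Big(-s^2+\frac{\sqrt a\,(1+1/a)}2s^2\Big)=\sqrt a\,e^{c_as^2}.\qquad∎$$

### G.2 The optimal transport map

*Proof of Part 2 of Theorem 5.5.* Suppose that the optimal transport map $T=\nabla\psi$ is $L$-Lipschitz, and normalize $\psi(0)=0$.

**Rescaling.** The matrix $-\nabla^2\log p$ is a posterior average of the precisions minus a covariance matrix, so it is at most $I$. By Theorem 6.1, $T^{-1}$ is $1$-Lipschitz. Hence $I\preceq\nabla^2\psi\preceq LI$ almost everywhere. Let
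$$V(x):=\tfrac12\min\{x_1^2/a+x_2^2,\ x_1^2+x_2^2/a\}.$$
The function $V+\log p$ is bounded. By the change of variables formula, $V(T(z))-|z|^2/2$ is also bounded. By uniqueness, $T$ commutes with the symmetries of the square, and so $T(0)=0$.

By the Arzelà–Ascoli theorem, a subsequence of $\psi(nz)/n^2$ converges in $C^1_{\mathrm{loc}}$ to a convex function $\bar\psi\ge|z|^2/2$. Its gradient $\bar T$ is $L$-Lipschitz, has the same symmetries, and satisfies $V(\bar T(z))=|z|^2/2$.

**Restriction to a sector.** Let $\Omega=\{|z_2|<z_1\}$ and $P=\mathrm{diag}(1/a,1)$. We apply monotonicity of $\bar T$ to a point and its reflection in either diagonal. This shows that $\bar T$ maps $\overline\Omega$ into itself. Hence
$$\bar T(z)^\top P\,\bar T(z)=|z|^2\qquad\text{on }\overline\Omega.\tag{6}$$
By symmetry and Eq. (6), for $s\ge0$ we have
$$\bar T(s,\pm s)=c\,(s,\pm s),\qquad c=\sqrt{2a/(a+1)}>1.\tag{7}$$

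**Following the characteristics.** Consider the Lipschitz ODE $\dot z=-P\bar T(z)$. By Eq. (7), its field points strictly into $\Omega$ on both boundary rays, and the origin is an equilibrium. So $\Omega$ is forward invariant. Trajectories are bounded because $\bar\psi$ decreases along them.

Differentiating Eq. (6) gives $\nabla^2\bar\psi\,P\,\bar T=z$ almost everywhere in $\Omega$. The flow maps are bi-Lipschitz, so they preserve null sets. By Fubini's theorem, for almost every starting point in $\Omega$, the Lipschitz curve $x(t)=\bar T(z(t))$ satisfies $\dot x=-z$ for almost every $t\ge0$. Since $\dot z_2=-x_2$, we get
$$\frac{\mathrm d}{\mathrm dt}(x_2-z_2)=x_2-z_2.$$
Boundedness forces $x_2=z_2$ at time zero. By continuity, $\bar T(z)_2=z_2$ on all of $\overline\Omega$. This contradicts Eq. (7). ∎

### G.3 A bi-Lipschitz generator

*Proof of Proposition 5.6.* In this proof, constants may depend on $p$ and $d$, and $\asymp$ denotes two-sided bounds. For a unit vector $v$, we define
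$$\bar p(v):=\int_0^\infty\tau^{d-1}p(\tau v)\,\mathrm d\tau,\qquad\Lambda(t,v):=-\log\frac{\int_t^\infty\tau^{d-1}p(\tau v)\,\mathrm d\tau}{\bar p(v)}.$$
Let $\omega(t)=t^{d-1}$ for $t\le1$, and $\omega(t)=t$ for $t\ge1$.

The score of $p$ is a convex combination of the vectors $-P_i(x-\mu_i)$. So $-\partial_t\log(t^{d-1}p(tv))\asymp t$ for large $t$, uniformly in $v$. For the same reason, $|\nabla_v\log p(tv)|\lesssim t(1+t)$. We use these bounds for large $t$, and the smoothness and positivity of $p$ for bounded $t$, to get
$$\partial_t\Lambda\asymp\omega(t),\qquad\Lambda\asymp t\,\omega(t),\qquad|\nabla_v\Lambda|\lesssim t\,\omega(t).\tag{8}$$
The same bounds hold for the function $\Lambda_0(t)$ that corresponds to $\gamma_d$.

By Theorem 6.4, there is a smooth diffeomorphism $\varphi$ of the sphere that pushes the uniform law to $\bar p$. We define $T(tv):=t'\varphi(v)$, where $t'$ solves $\Lambda(t',\varphi(v))=\Lambda_0(t)$. This is a homeomorphism of $\mathbb R^d$. It matches the law of the direction and the conditional law of the radius, so $T_\#\gamma_d=p$.

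By Eq. (8) and implicit differentiation, we have $t'\asymp t$, $\partial_tt'\asymp1$ and $|\nabla_vt'|\lesssim t$. In orthonormal polar frames, $\nabla T$ is therefore block triangular with bounded entries, and its diagonal blocks have bounded inverses. So $\nabla T$ and $(\nabla T)^{-1}$ are uniformly bounded away from the origin, and $T$ is bi-Lipschitz. ∎
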